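# A Short Proof of the Concentration Bound for Conditional Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimin and Lampert (2015) estimate the conditional risk of a β-mixing process by a kernel-weighted average of losses. Their main theorem bounds the error uniformly over hypotheses and histories. We give a short proof that never estimates the numerator and denominator separately and quotes no concentration theorem. A large error forces a single sum with negative mean to be nonnegative, and one exponential moment bounds the probability of this event. The printed theorem is false because it omits a boundary term and miscounts a dimension, as we show by examples. We prove the corrected theorem under the original assumptions, with a better exponent and a smaller mixing term.

## 1 Introduction

When observations depend on each other, the recent past says something about which predictor to use next. A forecaster of electricity demand, for example, should not use the same rule in a heat wave as on an average day. Conditional risk minimization formalizes this by judging a predictor by its expected loss given the latest observations.

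Zimin and Lampert (2015) estimate this quantity by averaging past losses, with more weight on times whose history resembles the present one. Their main result, Theorem 2 of that paper, is a finite sample bound on the uniform error. Its proof reduces the ratio to two empirical processes and discretizes each of them. It then splits the sample twice, passes to a class of composite hypotheses, and invokes a uniform law of large numbers for independent data.

We start instead from the fact that a weighted average exceeds a level exactly when one weighted sum is positive. That sum contains a negative multiple of the total weight, which is enough to cancel its variance. The denominator therefore needs no analysis of its own.

This note contributes:

- a **self-contained proof**, in which Jensen's inequality and $\cosh u\le e^{u^2/2}$ replace the quoted uniform law;
- a **corrected statement**, with counterexamples to the printed one;
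- a **sharper bound**, which the same argument gives without extra work.

## 2 Risk minimization

Let $(\mathbf z_i)_{i\ge1}$ be a stationary process in $\mathcal Z=[0,1]^k$, of which we observe $\mathbf z_1,\dots,\mathbf z_N$. Fix a history length $d<N$ and write

$$
m=kd,\qquad Q=[0,1]^m,\qquad X_i=(\mathbf z_{i-d+1},\dots,\mathbf z_i),\qquad Y_i=\mathbf z_{i+1}.
$$

The pair $(X_i,Y_i)$ is observed for $i\in\mathcal I=\{d,\dots,N-1\}$, and we put $n=|\mathcal I|=N-d$.

Let $\mathcal H$ be a class of real-valued hypotheses and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ a loss. The *conditional risk* at a history $x\in Q$ is

$$
R(h,x)=\mathbb E[\ell(h,Y_i)\mid X_i=x].
$$

If an estimator is within $t$ of $R$ for all hypotheses, its minimizer has excess conditional risk at most $2t$. Our task is to bound this uniform error. As usual, the suprema and events below are assumed measurable.

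## 3 Related work

The closest work is Zimin and Lampert (2015), and we know of no other proof of their bound. Kuznetsov and Mohri (2015) and Zimin and Lampert (2017) study conditional risks through discrepancy measures, which leads to results of a different form.

Uniform convergence of kernel averages is a classical subject (Collomb, 1984; Einmahl and Mason, 2005; Hansen, 2008). Alvarez and Pinto (2023) prove a finite sample inequality for local averages of exponentially α-mixing data, using chaining and a Bernstein inequality. For independent data, Balsubramani et al. (2019) bound empirical conditional probabilities uniformly in terms of the local sample size.

Barrera and Gobet (2021) give a general method for transferring deviation inequalities from independent to β-mixing samples. It could replace the blocking part of the original proof, but the ratio would remain to be handled and the independent inequality would still be needed. Our union bound over subsamples is of the same kind as their Lemma 2.1.

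Our tools are known. Lemma 1 is the independent block lemma (see Yu, 1994), which we reprove. Swapping with a second sample goes back to Vapnik and Chervonenkis (1971). Cancelling a variance by a negative term is the *offset* method of Rakhlin and Sridharan (2014) and Liang et al. (2015), and is related to the relative deviation bounds of Haussler (1992). What we add is the observation that the estimator's own denominator supplies the offset, so that one such computation replaces the whole probabilistic part of the original proof.

## 4 Results

We keep the definitions of Zimin and Lampert (2015).

**Definition 1.** A *smoothing kernel* is a function $K:\mathbb R^m\to[0,K_1]$ such that, for all $i,j$ and $u,v$,

$$
\int K=1,\qquad \int u_iK(u)\,du=0,\qquad \int u_iu_jK(u)\,du\le K_2,\qquad |K(u)-K(v)|\le L\|u-v\|_2^\gamma .
$$

Here $\gamma>0$. Since $K$ is not constant, necessarily $\gamma\le1$.

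**Definition 2.** For a bandwidth $b>0$, the weights and the estimator are

$$
w_i(x)=\frac1{K_1}K\Big(\frac{x-X_i}{b}\Big)\in[0,1],\qquad
\hat R(h,x)=\frac{\sum_{i\in\mathcal I}w_i(x)\,\ell(h,Y_i)}{\sum_{i\in\mathcal I}w_i(x)}.
$$

If the denominator vanishes, $\hat R$ may take any value in $[0,1]$.

**Definition 3.** The *β-mixing coefficients* are

$$
\beta(j)=\sup_{e\ge1}\ \mathbb E\sup_{A\in\sigma(\mathbf z_i:\,i\ge e+j)}\big|\mathbb P[A\mid\mathbf z_1,\dots,\mathbf z_e]-\mathbb P[A]\big|.
$$

**Definition 4.** The *covering number* $\mathcal N_1(\eta,\mathcal H,n)$ is the least $M$ such that, for any points $y_1,\dots,y_n$, the class $\mathcal H$ is covered by $M$ balls of radius $\eta$ in the distance $\frac1n\sum_i|h(y_i)-h'(y_i)|$. The centres need not lie in $\mathcal H$.

Near the boundary, part of the kernel falls outside the cube. To account for this, let $A_x=\{u:x-bu\in Q\}$. For a nonempty set of histories $S\subseteq Q$, put

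$$
\kappa=\inf_{x\in S}\int_{A_x}K(u)\,du,\qquad
\nu=\sup_{x\in S}\Big\|\int_{A_x}u\,K(u)\,du\Big\|_1 .
$$

**Theorem 1.** *Suppose that*

- *$X_i$ has a density $p$ with $0<D_0\le p\le D_1$ on $Q$;*
- *$p$ and all $q(h,\cdot)=R(h,\cdot)\,p$ are $C^2$ on $Q$, with second partial derivatives bounded by $D_2$ in absolute value;*
- *$|\ell(h,y)-\ell(h',y)|\le L_{\mathcal H}|h(y)-h'(y)|$ for all $h,h',y$.*

*Take any nonempty $S\subseteq Q$, possibly $Q$ itself, and any integer $a\ge1$. Put $\mu=\lceil N/(4ad)\rceil$. Let $0<t\le1$ be such that*

$$
t_1=\tfrac16\big(\kappa tD_0-K_2D_2m^2b^2-(D_1+2D_2)\nu b\big)>0,
$$

*and set $t_2=t_1b^m/(64K_1L_{\mathcal H})$ and $t_3=\big(3L/(b^{m+\gamma}t_1)\big)^{1/\gamma}$. Then*

$$
\mathbb P\Big[\sup_{h\in\mathcal H,\,x\in S}|\hat R-R|>t\Big]
\le16\Big\lceil\frac{\sqrt m\,t_3}{4}\Big\rceil^{m}\mathcal N_1(t_2,\mathcal H,n)\,e^{-3\mu t_1^2b^m/(4K_1)}+4(\mu-1)\beta(2ad).
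\tag{1}
$$

For $t>1$ the probability is zero. The original proof computes as if $\kappa=1$ and $\nu=0$ at every history. Wherever that is true, we recover the original form of the bound.

**Corollary 1.** *In Theorem 1, let $N=4\mu ad$ and $\kappa=1$. Then $t_1=\frac16(tD_0-K_2D_2m^2b^2)$, and the right side of (1) is at most*

$$
32\Big(\frac{\sqrt{kd}\,t_3}{2}\Big)^{kd}\mathcal N_1(t_2,\mathcal H,n)\,e^{-\mu t_1^2b^{2m}/(2048K_1^2)}
+4\Big(\frac{\sqrt{kd}\,t_3}{2}\Big)^{kd}(\mu-1)\beta(2ad).
\tag{2}
$$

The printed Theorem 2 asserts the bound (2) for $S=Q$ regardless of $\kappa$, with $d$ in place of $m$ in the exponent and in $t_1,t_2,t_3$. It leaves the condition $t_1>0$ implicit. For $k=1$ all its constants agree with those of Corollary 1. Section 5 shows that neither the boundary nor the difference between $d$ and $m$ can be ignored.

The proof uses two lemmas. The first compares separated blocks with independent ones.

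**Lemma 1.** *Let $U_1,\dots,U_\mu$ be functions of successive segments of the process, each segment starting at least $\Delta$ steps after the previous one ends. Replacing their joint law by the product of their marginals changes the probability of any event by at most $(\mu-1)\beta(\Delta)$.*

*Proof.* Consider an event determined by $(U_1,\dots,U_j)$, and condition on the process up to the end of segment $j-1$. The event becomes a condition on $U_j$ alone. By Definition 3, replacing the conditional law of $U_j$ by its marginal changes the probability by at most $\beta(\Delta)$ on average. Make this replacement for $j=\mu,\dots,2$, each time holding fixed the variables already made independent, and add the errors. ∎

The second lemma is the whole concentration argument. It compares $\hat R$ with the *smoothed risk*

$$
R_b(h,x)=\frac{\mathbb E[w_i(x)\,\ell(h,Y_i)]}{\mathbb E[w_i(x)]},
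$$

and uses only the third assumption of Theorem 1.

**Lemma 2.** *Let $\rho,\varepsilon\in(0,1]$ and $\delta=\rho\varepsilon$, and let $V\subset Q$ be finite. Suppose that every $x\in S$ satisfies $\mathbb E[w_i(x)]\ge\rho$ and has a point $v\in V$ with $|w_i(x)-w_i(v)|\le\delta/9$ for all values of $X_i$. Put $M=\mathcal N_1(\delta/(384L_{\mathcal H}),\mathcal H,n)$. Then, with $a$ and $\mu$ as in Theorem 1,*

$$
\mathbb P\Big[\sup_{h\in\mathcal H,\,x\in S}|\hat R-R_b|>\varepsilon\Big]\le16\,|V|\,M\,e^{-\mu\rho\varepsilon^2/48}+4(\mu-1)\beta(2ad).
$$

*Proof.* We may assume $M<\infty$ and $\mu\ge4$, since otherwise the bound exceeds one. Put $\alpha=\varepsilon/4$, $s=ad$ and $\lambda=\alpha/s$.

*Step 1: clear the denominator.* Let $\mathcal G$ consist of the functions $\ell(h,\cdot)$ and $1-\ell(h,\cdot)$. For $\theta=(g,x,r)\in\mathcal G\times Q\times[0,1]$, write

$$
w_i=w_i(x),\qquad f_i=w_i\,\big(g(Y_i)-r\big),\qquad\text{so that } |f_i|\le w_i .
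$$

Let $\Theta$ be the deterministic set of those triples for which $x\in S$ and $r=\mathbb E[w_ig(Y_i)]/\mathbb E[w_i]+3\alpha$. For every $\theta\in\Theta$,

$$
\mathbb E[-f_i-\alpha w_i]=2\alpha\,\mathbb E[w_i]\ge\delta/2. \tag{3}
$$

Suppose $\hat R>R_b+\varepsilon$ at some $h$ and $x\in S$. Take $g=\ell(h,\cdot)$ and $r=R_b+3\alpha$, which lies in $[0,1]$. Then $\sum_{\mathcal I}(f_i-\alpha w_i)=(\hat R-R_b-\varepsilon)\sum_{\mathcal I}w_i\ge0$. A deviation in the other direction is handled by $g=1-\ell(h,\cdot)$. Thus the event in the lemma implies

$$
\sum_{i\in\mathcal I}(f_i-\alpha w_i)\ge0\quad\text{for some }\theta\in\Theta. \tag{4}
$$

*Step 2: keep every fourth block.* Partition $\mathcal I$ into the blocks $\mathcal I\cap[ls,(l+1)s)$ for $0\le l<4\mu$, and group them into four classes by $l$ modulo 4. If (4) holds, it also holds with $\mathcal I$ replaced by the union $J$ of one class. Call this event $\mathcal E_J$.

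Fix a class, with blocks $B_1,\dots,B_\mu$. All but possibly the first and last have $s$ elements, and $(4\mu-5)s\le n\le4\mu s$. Hence

$$
|J|\ge\mu s/2,\qquad 2|J|\le n\le8|J|. \tag{5}
$$

The variables $U_j=(X_i,Y_i)_{i\in B_j}$ depend on segments at distance at least $3s-d+1\ge2ad$. By Lemma 1 and a union bound over the four classes, it suffices to prove

$$
\mathbb P[\mathcal E_J]\le4\,|V|\,M\,e^{-\mu\rho\varepsilon^2/48}
$$

when the $U_j$ are independent. We assume this from now on. The marginals are unchanged, so (3) still holds.

*Step 3: swap with a second sample.* Let primes refer to an independent copy of $(U_1,\dots,U_\mu)$. For signs $\sigma\in\{\pm1\}^\mu$, define

$$
F_j=\sum_{i\in B_j}(f_i-f_i'),\qquad W_j=\sum_{i\in B_j}(w_i+w_i'),\qquad T_\sigma(\theta)=\sum_{j=1}^\mu(\sigma_jF_j-\alpha W_j).
$$

When all signs are positive, this is $T_+=\sum_J(f_i-\alpha w_i)+\sum_J(-f_i'-\alpha w_i')$. If the first sample lies in $\mathcal E_J$, then by (3) there is a $\theta\in\Theta$ for which the mean of $T_+(\theta)$ over the second sample is at least $|J|\delta/2$. Jensen's inequality gives

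$$
\mathbb P[\mathcal E_J]\,e^{\lambda|J|\delta/2}\le\mathbb E\sup_{\Theta}e^{\lambda T_+}=\mathbb E\sup_\Theta e^{\lambda T_\sigma}. \tag{6}
$$

The equality holds for every $\sigma$, because exchanging $U_j$ and $U_j'$ preserves the joint law, negates $F_j$ and fixes $W_j$. We may therefore take $\sigma$ uniformly random and independent of both samples.

Now fix both samples. For every triple $\theta$, whether in $\Theta$ or not, we have $|F_j|\le W_j\le2s$. So $\lambda^2F_j^2/2\le\lambda\alpha W_j$, and $\cosh u\le e^{u^2/2}$ gives

$$
\mathbb E_\sigma\, e^{\lambda T_\sigma(\theta)}=\prod_{j=1}^\mu\cosh(\lambda F_j)\,e^{-\lambda\alpha W_j}\le1. \tag{7}
$$

*Step 4: round the triple.* By (5), the $2|J|$ points $Y_i,Y_i'$ with $i\in J$ can be padded to a list of $n$ points. Cover $\mathcal H$ on this list and pick one hypothesis from each ball that meets $\mathcal H$, which at most doubles the radius. This yields a set $\mathcal G_0\subseteq\mathcal G$ of size at most $2M$, not depending on $\sigma$. Each $g\in\mathcal G$ has a $g_0\in\mathcal G_0$ whose absolute differences from $g$ on the list sum to at most $n\delta/192\le|J|\delta/24$.

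We round the three coordinates of $\theta\in\Theta$ in turn.

- Replacing $g$ by $g_0$ changes $T_\sigma$ by at most $|J|\delta/24$.
- Replacing $x$ by $v$ changes it by at most $2|J|(1+\alpha)\delta/9\le5|J|\delta/18$.
- Since $T_\sigma$ is affine in $r$, replacing $r$ by one of $0$ and $1$ does not decrease it.

As $\frac1{24}+\frac5{18}<\frac13$,

$$
\sup_\Theta T_\sigma\le\frac{|J|\delta}{3}+\max_{\mathcal G_0\times V\times\{0,1\}}T_\sigma .
$$

Sum (7) over these at most $4|V|M$ triples and insert the result in (6). This gives $\mathbb P[\mathcal E_J]\le4|V|Me^{-\lambda|J|\delta/6}$. Finally, $\lambda|J|\ge\mu\varepsilon/8$ by (5). ∎

It remains to bound the bias and substitute the parameters.

*Proof of Theorem 1.* Put $\rho=\kappa D_0b^m/K_1$ and $\varepsilon=6t_1/(\kappa D_0)\le t$, so that $\delta=6t_1b^m/K_1$. For $x\in S$, a change of variables gives

$$
1\ge\mathbb E[w_i(x)]=\frac{b^m}{K_1}\int_{A_x}K(u)\,p(x-bu)\,du\ge\rho .
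$$

Fix $h$ and $x\in S$, and let $\phi=q(h,\cdot)-R(h,x)\,p$. Then $\phi(x)=0$, the second partial derivatives of $\phi$ are bounded by $2D_2$, and its values lie in an interval of length $D_1$. By the mean value theorem, each unit segment of $Q$ in direction $j$ contains a point where $|\partial_j\phi|\le D_1$. Hence $|\partial_j\phi|\le D_1+2D_2$ everywhere. Taylor's formula at $x$ and $\int\|u\|_1^2K(u)\,du\le m^2K_2$ give

$$
|R_b(h,x)-R(h,x)|
=\frac{\big|\int_{A_x}K(u)\,\phi(x-bu)\,du\big|}{\int_{A_x}K(u)\,p(x-bu)\,du}
\le\frac{(D_1+2D_2)\nu b+K_2D_2m^2b^2}{\kappa D_0}=t-\varepsilon .
$$

So $|\hat R-R|>t$ implies $|\hat R-R_b|>\varepsilon$.

Divide $Q$ into $\lceil\sqrt m\,t_3/4\rceil^m$ equal cubes and let $V$ be their centres. Every $x$ is within distance $2/t_3$ of some $v\in V$, and then

$$
|w_i(x)-w_i(v)|\le\frac L{K_1}\Big(\frac2{bt_3}\Big)^\gamma=\frac{2^\gamma t_1b^m}{3K_1}\le\frac\delta9 .
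$$

Now apply Lemma 2. Its covering radius is $\delta/(384L_{\mathcal H})=t_2$, and $\rho\varepsilon^2/48\ge3t_1^2b^m/(4K_1)$ because $\kappa D_0\le1$. ∎

*Proof of Corollary 1.* For $x\in S$, the continuous function $K$ vanishes outside the interior of $A_x$, so $\nu=0$. Since $A_x$ is a cube of side $1/b$ and $K$ integrates to one,

$$
b^m\le\max K\le\min\{K_1,\ L(2b)^{-\gamma}\}.
$$

The bound $b^m\le K_1$ shows that the exponential in (1) is at most the one in (2). The other bound, together with $t_1\le1$, gives $t_3\ge2$. Thus $y=\sqrt m\,t_3/2$ satisfies $1\le\lceil y/2\rceil\le y$, which compares the prefactors. ∎

## 5 Examples

We now show that the printed theorem fails in three ways. In all examples $d=1$ and there is a single hypothesis, which we omit from the notation.

Let $\psi:Q\to[-1,1]$ be smooth with integral zero. Consider the Markov chain with uniform initial law and transition density $1+\psi(x)(2y_1-1)$. It is stationary, with $p=D_0=D_1=1$. Its $j$-step density is

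$$
1+c^{j-1}\psi(x)(2y_1-1),\qquad c=\int_Q\psi(y)(2y_1-1)\,dy .
$$

Since $|c|\le\frac12$, we have $\beta(j)\le2^{1-j}$. For the loss $\ell(y)=y_1$, the conditional risk is $R(x)=\frac12+\frac16\psi(x)$.

Fix $b$ and $t>K_2D_2b^2$, and let $\mu=a\to\infty$. The printed bound tends to zero, while $\hat R(x)\to R_b(x)$ by the ergodic theorem. The printed theorem would therefore imply

$$
|R_b(x)-R(x)|\le K_2D_2b^2. \tag{8}
$$

**The boundary.** Take $k=1$, $\psi(x)=2x-1$ and $K(u)=(1-|u|)_+$, with $K_2=\frac16$ and $D_2=1$. For $b<\frac23$,

$$
R_b(0)-R(0)=\frac b3\cdot\frac{\int_0^1u(1-u)\,du}{\int_0^1(1-u)\,du}=\frac b9>\frac{b^2}6 ,
$$

contradicting (8). This is the familiar boundary bias of kernel regression. It shows that a term of order $b$ is unavoidable on the whole cube.

**The dimension in the bias.** Take $k\ge2$ and

$$
\psi(x)=\Big(\frac1k\sum_{j=1}^k\big(x_j-\tfrac12\big)\Big)^2-\frac1{12k},
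$$

so that $D_2=1/(3k^2)$. Let $K$ be a linear image of the product triangular density, chosen to have variances $K_2$ and covariances $\frac34K_2$. At the centre of the cube, for small $b$,

$$
R_b-R\ge\tfrac18K_2b^2=\tfrac38k^2K_2D_2b^2 .
$$

This contradicts (8) at an interior point, and shows that a factor of order $m^2$ is needed.

**The dimension in the exponent.** Take $k\ge3$ and $\psi=0$, so that the observations are independent. Use the loss $\mathbb I[y_1>\frac12]$ and the product triangular kernel, and choose $b$ by $(2b)^k=1/n$. With probability tending to $1/e$, exactly one weight at the centre of the cube is positive. In that case $\hat R\in\{0,1\}$ there, whereas $R=\frac12$.

For $t=\frac14$ and $a=1$, however, the printed bound is at most $\mathrm{poly}(N)\exp(-c'N^{1-2/k})$ with $c'>0$, which tends to zero. The same example rules out any power of $b$ smaller than $m$ in the exponent of (1).

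## 6 Discussions

Lemma 2 takes over the work of Lemmas 3 and 5, Corollary 1 and the ratio decomposition in Lemma 4 of Zimin and Lampert (2015). It also replaces the uniform law on which they rely (Györfi et al., 2002, Theorem 9.1). The saving comes from (7), which holds for every realization of the weights. We never have to show that the total weight is close to its mean, or that an empirical variance is small.

The two improvements come from the same argument. Because (7) charges each block only for the weight it carries, the exponent contains $b^m$ rather than $b^{2m}$. Because independence is introduced before the grid, the mixing term is not multiplied by the grid size.

For example, suppose the process mixes exponentially, the covering numbers are polynomial in $n$ and the inverse radius, and $b=N^{-\tau}$ with $0<\tau<1/m$. Take $a$ to be a large multiple of $\log N$. On sets with $\kappa=1$, Theorem 1 gives, with high probability, a uniform error of order

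$$
b^2+\frac{\log N}{\sqrt{Nb^m}} .
$$

If $K(0)>0$, the same holds on all of $Q$ with $b$ in place of $b^2$. Indeed, for $b\le1$ every $A_x$ contains an axis-parallel cube of side $\frac12$ with a vertex at the origin, so $\kappa$ is bounded away from zero. This includes the Gaussian kernel.

Lemma 2 also applies under the weaker assumption of the original consistency theorem, that each $R(h,\cdot)$ is $L_R$-Lipschitz. The formula for the bias then gives

$$
|R_b-R|\le \frac{L_RD_1\sqrt{mK_2}}{\kappa D_0}\,b .
$$

Uniform consistency on $S$ follows whenever $b/\kappa\to0$ and the bound of Lemma 2 tends to zero for each fixed $\varepsilon$. The convergence is almost sure if that bound is summable in $N$.

## 7 Conclusion and possible extensions

We have proved the corrected concentration theorem for the conditional risk estimator from one exponential moment and one Taylor expansion.

Lemma 2 needs only weights in $[0,1]$, a lower bound on their mean, and a finite set that approximates them uniformly. It therefore applies unchanged to other similarity measures between histories with these properties, leaving only the bias to be recomputed. Stationarity can also be weakened, since we used only that all pairs $(X_i,Y_i)$ have the same law.
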